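\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1.\/}\ }

\begin{document}

\title{Finite-time extinction and self-similarity for a size-biased removal-driven thinning process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the effect of size bias on the removal-driven thinning process of Klobusicky and Menon. Particles in $(0,\infty)$ drift toward the origin at unit speed. Each arrival is deleted together with a second particle, which we select with probability proportional to $x^\alpha$, where $x$ is its size. In the original model $\alpha=0$, and the kinetic limit lives forever if the initial density $f_0$ has unbounded support. We prove that for every $\alpha>0$ and every probability density $f_0$, the kinetic equation
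\[
\partial_t f(x,t)-\partial_x f(x,t)=-\frac{f(0,t)}{\int_0^\infty y^\alpha f(y,t)\,dy}\,x^\alpha f(x,t),\quad 0<x<\infty,
\]
has a unique solution, that it is the hydrodynamic limit for independent initial sizes, and that it vanishes at a finite time $T$. If $f_0$ is continuous and positive at the point $x=T$, the rescaled solution converges to an explicit profile that depends only on $\alpha$, and the total number decays with an anomalous exponent. Under the same assumption, this profile describes the last $m$ of $n$ particles whenever $m\to\infty$ and $m/n\to0$.

The main tools are a supermartingale for a weighted diminishing urn and a Liouville theorem for the internal clock of the system.
\end{abstract}

\section{Introduction}
\subsection{The kinetic equation and the size-biased particle system}

Mean-field models of coarsening replace the neighbors of a vanishing cell by cells drawn at random from the whole population. Klobusicky and Menon~\cite{KM} isolated this mechanism in a minimal model. Particles shrink at unit speed, and one that reaches size zero takes a uniformly chosen partner with it. They proved exponential concentration around a kinetic limit, which is given by the formula
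\begin{equation}\label{eq:km}
f(x,t)=f_0(x+t)\int_t^\infty f_0(y)\,dy.
\end{equation}

A large cell is more likely than a small one to border a vanishing cell. We therefore ask what happens when the partner is chosen with probability proportional to $x^\alpha$, for a fixed $\alpha>0$. If $x$ is an area, then $\alpha=1/2$ is selection by linear size and $\alpha=1$ is selection by area. The kinetic equation becomes
\begin{equation}\label{eq:ke}
\partial_t f-\partial_x f=-\frac{f(0,t)}{W(t)}\,x^\alpha f,\qquad W(t)=\int_0^\infty x^\alpha f(x,t)\,dx,
\end{equation}
with $f(x,0)=f_0(x)$.

Any such bias, however weak, changes the fate of the system. The solution \eqref{eq:km} survives until the right endpoint of the support of $f_0$, and its late stage is governed by the tail of $f_0$. For $\alpha>0$, every solution dies at a finite time $T$, bounded by a constant times the upper quartile of $f_0$. If $f_0$ is continuous and positive at $x=T$, the manner of extinction is also independent of the data. The cause is a feedback. Removing large particles lowers $W$, and this raises the rate at which the remaining large particles are removed.

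\subsection{Related models of coarsening}

The analysis of~\cite{KM} was extended to two species by Klobusicky~\cite{K}, and a general multi-species model for grain boundaries was studied by Klobusicky, Menon and Pego~\cite{KMP}. In these works the selection may depend on the species of a particle, but it does not depend on its size. The survivors in~\cite{KM} are a uniform sample, and their number is described by an urn that ignores positions. Both properties fail when $\alpha>0$. To our knowledge, equation \eqref{eq:ke} has not been considered before.

Scaling limits in coarsening are often selected by the tail of the data. After normalization, \eqref{eq:km} is the residual life density of $f_0$. Its scaling limits, classified by Balkema and de Haan~\cite{BdH}, depend on the tail and need not exist. Similar results hold for Ostwald ripening~\cite{NP} and for min-driven clustering~\cite{GM,MNP}, where the analysis rests on an exact linearization. For \eqref{eq:ke} we obtain a single attracting profile with no condition on the tail, and no linearization is used. The decay exponent solves a transcendental equation, so the self-similarity is of the second kind in the sense of Barenblatt~\cite{Bar}.

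Several ingredients of the proofs are borrowed. The construction of the particle system from exponential thresholds follows Sellke~\cite{Sellke}. The uniform law of large numbers for monotone sets goes back to Blum~\cite{Blum}. The crossing argument in Lemma~\ref{lem:mean} is standard in reliability theory~\cite{BP}. The strategy of deducing self-similarity from scale-invariant bounds and a Liouville theorem comes from the work of Giga and Kohn on blow-up~\cite{GK}. The new steps are the extinction estimate of Section~\ref{sec:ext}, which supplies these bounds, and the Liouville theorem of Section~\ref{sec:liou}.

\subsection{Statement of results}

Throughout, $\alpha>0$ is fixed and $C$ denotes a positive constant that depends only on $\alpha$. A \emph{density} is a probability density on $(0,\infty)$. No moment assumptions are made.

\subsubsection{Wellposedness and the internal clock}

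Boundary values of $L^1$ functions are not defined, so we integrate \eqref{eq:ke} along characteristics. A \emph{clock} is a nondecreasing right-continuous function $s:[0,\infty)\to[0,\infty]$ with $s(0)=0$. Its hazard is
\begin{equation}\label{eq:H}
H_s(y,t)=\int_0^y s(u\wedge t)\,\alpha(y-u)^{\alpha-1}\,du .
\end{equation}
When $s(t)<\infty$, this equals $\int_{(0,t]}(y-u)_+^\alpha\,ds(u)$. The hazard is nondecreasing in both variables, and $H_s(y,t)=H_s(y,y)$ for $t\ge y$. Given a density $g$ and a clock $s$, set
\[
G_{g,s}(y,t)=g(y)e^{-H_s(y,t)},
\]
and define the total number, the loss at the origin, and the defect by
\begin{gather*}
M(t)=\int_t^\infty G_{g,s}(y,t)\,dy,\qquad L(t)=\int_0^t G_{g,s}(y,y)\,dy,\\
e(g,s)=\sup_{t\ge0}|M(t)+2L(t)-1|.
\end{gather*}
Particles leave in pairs, so the defect should vanish. A \emph{solution} with data $f_0$ is a function
\begin{equation}\label{eq:sol}
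f(x,t)=G_{f_0,s}(x+t,t),\quad\text{where } e(f_0,s)=0.
\end{equation}
Its extinction time is $T=T(f_0)=\inf\{t:M(t)=0\}$.

\begin{theorem}\label{thm:wp}
(a) For each density $f_0$ there is exactly one clock $s$ with $e(f_0,s)=0$. It is continuous as a map into $[0,\infty]$ and finite precisely on $[0,T)$. On this interval
\begin{equation}\label{eq:ds}
ds(t)=\frac{f(0,t)}{W(t)}\,dt.
\end{equation}
(b) The map $(f_0,t)\mapsto f(\cdot,t)$ is continuous in the $L^1$ norm.
\end{theorem}

By \eqref{eq:ds}, formula \eqref{eq:sol} is the integrated form of \eqref{eq:ke}. We will use two symmetries that are immediate from the definition. If $f$ is a solution, so are $\lambda f(\lambda x,\lambda t)$ for $\lambda>0$, and $f(x,t_0+t)/M(t_0)$ for $t_0<T$.

\subsubsection{The particle model}

Let $n$ be even. The system starts from $n$ distinct positive sizes, which we call the \emph{labels} of the particles. A particle with label $y$ has size $y-t$ at time $t$. When it reaches $0$ it is deleted, and if the other particles have sizes $x_i$, the $i$th of them is deleted too with probability $x_i^\alpha/\sum_jx_j^\alpha$. Paths are right-continuous, and $\tau_n$ denotes the time at which the last pair is deleted.

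Let $nF^n(x,t)$ be the number of particles of size at most $x$ at time $t$. Let $F(x,t)=\int_0^xf(y,t)\,dy$ and $F_0=F(\cdot,0)$.

\begin{theorem}\label{thm:lln}
For each density $f_0$ and $\veps>0$ there are $C_\veps,\kappa_\veps,\eta_\veps>0$, depending also on $f_0$ and $\alpha$, such that
\[
\prob\Big(\sup_{x,t\ge0}|F^n(x,t)-F(x,t)|>\veps\Big)\le C_\veps e^{-\kappa_\veps n}
\]
whenever the labels are independent with a density $g$ satisfying $\|g-f_0\|_1\le\eta_\veps$.
\end{theorem}

\subsubsection{Extinction in finite time}

Our first main result is uniform in the number of particles and in their positions.

\begin{theorem}\label{thm:ext}
(a) For every even $n$ and all labels $y_1<\dots<y_n$,
\begin{equation}\label{eq:ext}
\prob(\tau_n\ge t)\le C\Big(\frac{y_{\lceil 3n/4\rceil}}{t}\Big)^\alpha,\qquad t>0.
\end{equation}
(b) For every density $f_0$, with upper quartile $Q(f_0)=\inf\{x:F_0(x)>3/4\}$,
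\begin{equation}\label{eq:T}
F_0(T)\ge\tfrac12\quad\text{and}\quad T\le C\,Q(f_0).
\end{equation}
\end{theorem}

\subsubsection{The self-similar profile}

Define
\begin{equation}\label{eq:Psi}
\Psi(\xi)=\int_0^\xi\frac{1-u^\alpha}{1-u}\,du .
\end{equation}
We show in Lemma~\ref{lem:gamma} that there is a unique $\gamma>1$ for which
\begin{equation}\label{eq:pstar}
p_*(\xi)=\frac{\gamma}{2}\,e^{-(\gamma-1)\Psi(\xi)}
\end{equation}
is a density, and that $\gamma$ decreases strictly from $\infty$ to $1$ as $\alpha$ increases from $0$ to $\infty$. When $\alpha=1$ we find $\gamma=2$ and $p_*(\xi)=e^{-\xi}$, corresponding to the solution $f=(1-t)e^{-x/(1-t)}$. When $\alpha=1/2$, the profile is proportional to $\big((1+\sqrt\xi)e^{-\sqrt\xi}\big)^{2(\gamma-1)}$, and numerically $\gamma\approx4.6$.

The rescaled profile of a solution is the density
\[
p(\xi,t)=\frac{T-t}{M(t)}\,f\big((T-t)\xi,t\big),\qquad t<T.
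\]

\begin{theorem}\label{thm:ss}
Assume that the density $f_0$ is continuous and positive at the point $T=T(f_0)$. Then $p(\cdot,t)\to p_*$ as $t\uparrow T$, in $L^1$ and locally uniformly on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:rv}
\lim_{h\downarrow0}\frac{M(T-\lambda h)}{M(T-h)}=\lambda^\gamma,\qquad\lambda>0.
\end{equation}
In particular, $M(t)=(T-t)^{\gamma+o(1)}$.
\end{theorem}

The hypothesis holds for every continuous positive density. It cannot simply be dropped; see Remark~\ref{rem:jump}.

Theorem~\ref{thm:lln} says nothing about the shape of the population once only $o(n)$ particles are left. The next result covers this regime, however slowly the number of survivors diverges. For even $m<n$, let $\tau_{n,m}$ be the time at which the population falls to $m$.

\begin{theorem}\label{thm:last}
Let $f_0$ be as in Theorem~\ref{thm:ss}, and let the labels be independent with density $f_0$. Then $\tau_n\to T$ in probability. Suppose that $m=m(n)$ is even, $m\to\infty$ and $m/n\to0$, and let $x_1,\dots,x_m$ be the sizes at time $\tau_{n,m}$. Then, in probability,
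\begin{equation}\label{eq:last}
\sup_{\xi\ge0}\left|\frac1m\#\Big\{i:\frac{x_i}{\tau_n-\tau_{n,m}}\le\xi\Big\}-\int_0^\xi p_*(u)\,du\right|\to0 .
\end{equation}
\end{theorem}

The proofs of Theorems~\ref{thm:ss} and~\ref{thm:last} use compactness and give no rate of convergence.

\subsubsection{Outline of the paper}

Section~\ref{sec:clock} proves Theorems~\ref{thm:wp} and~\ref{thm:lln} by viewing the particle system as a clock with small defect. Theorem~\ref{thm:ext} is derived from an urn estimate in Section~\ref{sec:ext}. In Section~\ref{sec:liou} we show that $p_*$ uniformly attracts an invariant class of densities. In Section~\ref{sec:univ} we show that both the solution and the particle system approach this class near extinction, and deduce Theorems~\ref{thm:ss} and~\ref{thm:last}.

\section{The internal clock and the hydrodynamic limit}\label{sec:clock}

\subsection{Uniqueness and stability of the clock}

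\begin{lemma}\label{lem:uniq}
Fix a density $f_0$. Let $s:[0,\infty)\to[0,\infty]$ be nondecreasing and right-continuous, and suppose that $M(t)+2L(t)=1$ for a dense set of $t$. Then $s$ is a clock with $e(f_0,s)=0$, it is continuous into $[0,\infty]$, and it is finite precisely on $[0,T)$. There is at most one such $s$.
\end{lemma}

\begin{proof}
{\em 1.\/} The function $L$ is continuous. For $y>t$, the one-sided limits of the hazard are
\[
H_s(y,t\pm)=\int_0^ts(u)\,\alpha(y-u)^{\alpha-1}\,du+s(t\pm)(y-t)^\alpha .
\]
Taking limits along the dense set gives $M(t)=1-2L(t)$ for all $t$. In particular $M(0)=1$, so $s(0)=0$. If $M(t)>0$, then $s(t)<\infty$ and $f_0$ has mass beyond $t$, so $M(t-)=M(t)$ forces $s(t-)=s(t)$.

Suppose that $T<\infty$ and $s(T-)<\infty$. Since $M(T-)=0$, the density $f_0$ vanishes a.e.\ beyond $T$. Hence for $t<T$,
\[
\tfrac12M(t)=L(T)-L(t)\ge e^{-s(T-)(T-t)^\alpha}M(t).
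\]
This is false for $t$ near $T$. Thus $s(T-)=\infty$ whenever $T<\infty$.

\step{2} Let $s\ne\tilde s$ be two such clocks, and let $[0,t_0]$ be the largest initial interval on which they agree. Then $s(t_0)<\infty$. Choose $t_k$ to maximize $|s-\tilde s|$ on $[t_0,t_0+1/k]$, and let $\delta_k>0$ be the maximum. After taking a subsequence and possibly exchanging the clocks, $s(t_k)-\tilde s(t_k)=\delta_k$. By \eqref{eq:H},
\[
H_s(y,t_k)-H_{\tilde s}(y,t_k)\ge\delta_k\beta_k(y),\qquad \beta_k(y)=2(y-t_k)_+^\alpha-(y-t_0)_+^\alpha .
\]
The function $\beta_k$ is negative only if $y-t_0\le C(t_k-t_0)$, so $\sup\beta_k^-\to0$. For large $k$, both hazards lie between $0$ and $Sy^\alpha$, where $S=s(t_0)+1$. Both clocks satisfy
\[
\int_0^\infty(1+\one_{y\le t_k})f_0(y)e^{-H(y,t_k)}\,dy=1 .
\]
We subtract these identities, apply the mean value theorem, and divide by $\delta_k$ to get
\[
\int_0^\infty f_0(y)e^{-Sy^\alpha}\beta_k^+(y)\,dy\le2\sup\beta_k^-\to0 .
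\]
By Fatou's lemma, $f_0=0$ a.e.\ on $(t_0,\infty)$. This contradicts $M(t_0)>0$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let densities $g_k$ converge to $f_0$ in $L^1$, and let $s_k$ be clocks with $e(g_k,s_k)\to0$. Then $s_k$ converges pointwise to a clock $s$ with $e(f_0,s)=0$, and
\[
\sup_{t\ge0}\|G_{g_k,s_k}(\cdot,t)-G_{f_0,s}(\cdot,t)\|_1\to0 .
\]
\end{lemma}

\begin{proof}
By Helly's theorem, a subsequence converges to a nondecreasing right-continuous $s:[0,\infty)\to[0,\infty]$ at each continuity point $t>0$. Let $T'=\inf\{u:s(u)=\infty\}$. At such $t$ we have $H_{s_k}(y,t)\to H_s(y,t)$, by dominated convergence if $y<T'$ and by Fatou's lemma if $y>T'$ and $s(t)=\infty$. If $s(t)<\infty$, dominated convergence applies for every $y$. Hence $G_{g_k,s_k}(\cdot,t)\to G_{f_0,s}(\cdot,t)$ in $L^1$, and $M(t)+2L(t)=1$. By Lemma~\ref{lem:uniq} the limit is unique and continuous, so the whole sequence converges at every $t$.

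Since $G$ is nonincreasing in time, for $t<t'$ we have
\[
\|G_{g_k,s_k}(\cdot,t)-G_{g_k,s_k}(\cdot,t')\|_1\le\int_t^{t'}g_k(y)\,dy+2e(g_k,s_k),
\]
and likewise for the limit. A finite partition of $[0,\infty)$ into intervals of small $f_0$-mass gives uniformity in $t$.
\end{proof}

\subsection{From the particle system to a clock}\label{sec:thr}

Let the labels $Y_i$ be independent with density $g$, and attach to them independent standard exponential thresholds $E_i$. We define a clock $s_n$ that is constant between arrivals at the origin. When a particle arrives at time $t$, delete it. Then raise $s_n(t)$ until $H_{s_n}(Y_i,t)=E_i$ for one of the remaining particles, and delete that particle.

Given the labels and the past, the residual thresholds $E_i-H_{s_n}(Y_i,t-)$ of the remaining particles are independent standard exponentials. So particle $i$ is selected with probability proportional to $(Y_i-t)^\alpha$, and we have constructed the particle system. The particles that have not been selected by time $t$ are exactly those with $E_i>H_{s_n}(Y_i,t)$. Such a particle has hit the origin if $Y_i\le t$, and is present otherwise.

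Define
\[
\Delta_n=\sup_h\left|\frac1n\#\{i:E_i>h(Y_i)\}-\int_0^\infty g(y)e^{-h(y)}\,dy\right|,
\]
where $h$ ranges over nondecreasing functions with values in $[0,\infty]$. We take $h=H_{s_n}(\cdot,t)$ up to some point and $h=\infty$ beyond it. Since hits and selections are equal in number, this gives
\begin{equation}\label{eq:defect}
e(g,s_n)\le2\Delta_n,\qquad\Big|F^n(x,t)-\int_t^{t+x}G_{g,s_n}(y,t)\,dy\Big|\le2\Delta_n .
\end{equation}

To bound $\Delta_n$, cut each axis of the $(Y,E)$ plane into $N$ intervals of equal probability. The set $\{E>h(Y)\}$ lies between two unions of cells that are bounded by monotone staircases and differ in at most $2N$ cells. There are at most $4^N$ staircases. By Hoeffding's inequality, for every $g$ and $\eta>0$,
\begin{equation}\label{eq:disc}
\prob(\Delta_n>\eta+2/N)\le2\cdot4^Ne^{-2n\eta^2}.
\end{equation}

\subsection{Proof of Theorems~\ref{thm:wp} and~\ref{thm:lln}}

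By \eqref{eq:defect} and \eqref{eq:disc} with $g=f_0$, there are clocks with arbitrarily small defect. Lemmas~\ref{lem:uniq} and~\ref{lem:stab} give existence, uniqueness, and the stated regularity of $s$. Since $s$ is continuous, for $t<T$ we have
\[
1-e^{-H_s(y,t)}=\int_0^t(y-u)_+^\alpha e^{-H_s(y,u)}\,ds(u).
\]
Integration against $f_0$ yields $\int_0^tW\,ds=1-M(t)-L(t)=L(t)=\int_0^tf(0,u)\,du$. As $W>0$ on $[0,T)$, this is \eqref{eq:ds}. Part (b) follows from Lemma~\ref{lem:stab}, the last estimate in its proof, and the continuity of translations in $L^1$.

By Lemma~\ref{lem:stab}, there is $\eta_\veps\in(0,\veps/2)$ such that $\|g-f_0\|_1\le\eta_\veps$ and $e(g,\tilde s)\le\eta_\veps$ imply $\sup_t\|G_{g,\tilde s}(\cdot,t)-G_{f_0,s}(\cdot,t)\|_1\le\veps/2$. By \eqref{eq:defect}, the event in Theorem~\ref{thm:lln} is contained in $\{2\Delta_n>\eta_\veps\}$. The theorem now follows from \eqref{eq:disc}. \qed

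\section{The estimate for the extinction time}\label{sec:ext}

Fix the labels. We divide the evolution into stages. Set $t_0=0$, and let $m_j$ be the number of particles present at time $t_j$. If $m_j>0$, let $t_{j+1}$ be the $\lceil3m_j/4\rceil$th smallest of their labels. Otherwise let $t_{j+1}=t_j$. Then $t_{j+1}$ is determined by the history $\mathcal F_j$ up to time $t_j$. Also $m_{j+1}\le m_j/4$, so $\tau_n\le\lim_jt_j$.

Fix $y>0$. Let $\pi_j$ be the fraction of the particles present at time $t_j$ whose label is at least $y$, with the convention $0/0=0$.

\subsection{A weighted diminishing urn}

The fraction $\pi_j$ contracts during any stage that is short compared with its distance from $y$.

\begin{lemma}\label{lem:urn}
On the event $\{t_j<t_{j+1}<y\}$,
\[
\E[\pi_{j+1}\mid\mathcal F_j]\le\frac{144}{16+R_j}\,\pi_j,\qquad R_j=\Big(\frac{y-t_{j+1}}{t_{j+1}-t_j}\Big)^\alpha .
\]
\end{lemma}

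\begin{proof}
{\em 1.\/} Condition on $\mathcal F_j$, and write $m=m_j$ and $R=R_j$. Color a particle white if its label is at most $t_{j+1}$, and red otherwise. Mark the red particles with label at least $y$. Let $A$, $B$ and $N$ be the current numbers of white, red and marked particles. Each draw deletes one white particle at the origin and one selected particle, and the draws stop when $A=0$. The final value of $N/B$ is $\pi_{j+1}$.

Initially $B_0=\lfloor m/4\rfloor$. We may assume that $B_0\ge1$, and then $B_0\ge m/6$ because $m$ is even.

\step{2} Marked particles are heavier than the other red ones. Given that a red particle is selected, it is therefore marked with probability at least $N/B$. It follows that $N/B$ is a supermartingale; when $B$ reaches $0$, the ratio drops to $0$. Thus $\E\pi_{j+1}\le N_0/B_0\le6\pi_j$, which proves the lemma for $R\le8$.

\step{3} Assume $R>8$. The difference $D=A-B$ is even and starts at $D_0\ge m/2\ge2B_0$. It decreases by $2$ when a white particle is selected, and is unchanged otherwise. Let $\zeta$ be the first draw after which $D\le B$ or $B=0$. This occurs no later than the end of the stage. Before $\zeta$ we have $D\ge2$ and $A<2D$.

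A marked particle weighs at least $R$ times as much as a white one. So before $\zeta$, if $N>0$, the selection probabilities satisfy
\begin{equation}\label{eq:odds}
\prob(\text{white})\le\frac{2D}{RN}\,\prob(\text{marked}).
\end{equation}
Put $\rho=(R-8)/6$, and for even $d\in[0,D_0]$ define
\[
w(d)=\prod_{\substack{d<k\le D_0\\ k\text{ even}}}\Big(1+\frac4k\Big)\Big(1+\frac\rho k\Big).
\]
The $k$th factor is at most $1+(4+3\rho)/k=1+R/(2k)$. By \eqref{eq:odds}, the expected increment of $Nw(D)$ before $\zeta$ is at most
\[
\prob(\text{white})\,N\frac{R}{2D}\,w(D)-\prob(\text{marked})\,w(D)\le0 .
\]
Hence $\E[N_\zeta w(D_\zeta)]\le N_0$.

\step{4} For even $k\ge2$ we have $1+4/k\ge k/\max(k-2,1)$. Consequently, for $d\le D_0/2$,
\[
w(d)\ge\frac{D_0}{\max(d,1)}\Big(1+\frac\rho4\Big)=\frac{D_0}{\max(d,1)}\cdot\frac{16+R}{24}.
\]
If $B_\zeta>0$, then $\max(D_\zeta,1)\le B_\zeta\le D_0/2$. We use step 2 after $\zeta$ and step 3 before it to obtain
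\[
\E\pi_{j+1}\le\E\frac{N_\zeta}{B_\zeta}\le\frac{24}{16+R}\cdot\frac{N_0}{D_0}\le\frac{48}{16+R}\,\pi_j .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}

{\em 1.\/} By Lemma~\ref{lem:urn}, the sequence
\[
Z_j=\one_{t_j<y}\,\pi_j\prod_{i<j}\frac{16+R_i}{144},
\]
set equal to $0$ when $m_j=0$, is a supermartingale. So $\E Z_j\le1$. On the event $\{t_j<y\le t_{j+1}\}$ we have $\pi_j\ge1/4$, by the choice of $t_{j+1}$.

\step{2} There is $\nu=\nu(\alpha)>0$ such that
\[
\frac1{144}\Big(16+\Big(\frac u{1-u}\Big)^\alpha\Big)\ge2u^\nu,\qquad0<u<1,
\]
because the left side is at least $1/9$ and exceeds $2$ near $u=1$. We apply this with $u=(y-t_{i+1})/(y-t_i)$ for $1\le i<j$, and the product telescopes. For the factor $i=0$, write $Q=t_1=y_{\lceil3n/4\rceil}$ and note that $R_0\ge(y/2Q)^\alpha$ if $y\ge2Q$. Step 1 then gives
\begin{equation}\label{eq:cross}
\E\Big[\one_{t_j<y\le t_{j+1}}\Big(\frac{y-t_j}{y}\Big)^\nu\Big]\le C\,2^{-j}\Big(\frac Qy\Big)^\alpha,\qquad j\ge1,\quad y\ge2Q.
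\end{equation}

\step{3} It suffices to prove \eqref{eq:ext} for $t\ge4Q$. Let $\lambda_j$ be the fraction of $[t/2,t]$ that is covered by $[t_j,t_{j+1}]$. Then $\lambda_0=0$, and averaging \eqref{eq:cross} over $y\in[t/2,t]$ gives
\[
\E\lambda_j^{\nu+1}\le C\,2^{-j}(Q/t)^\alpha .
\]
If $\tau_n\ge t$, then $\sum_j\lambda_j=1$, so $\lambda_j\ge1/(2j^2)$ for some $j\ge1$. By Markov's inequality,
\[
\prob(\tau_n\ge t)\le C(Q/t)^\alpha\sum_{j\ge1}(2j^2)^{\nu+1}2^{-j},
\]
which proves (a).

\step{4} Sample the labels from $f_0$, and take $t<T$ and $q>Q(f_0)$. By Theorem~\ref{thm:lln}, with probability tending to one, $\tau_n>t$ and $y_{\lceil3n/4\rceil}\le q$. Part (a) gives $1\le C(q/t)^\alpha$, and hence $T\le CQ(f_0)$. Finally, $F_0(T)\ge L(T)=1/2$. \qed

\section{A Liouville theorem for the internal clock}\label{sec:liou}

\subsection{An invariant class of densities}

Let $a=\min(\alpha,1)$ and $b=\max(\alpha,1)$. Let $\CC$ be the set of functions $\Phi(x)=\int_0^x\phi(u)\,du$ with $\phi>0$ and
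\begin{equation}\label{eq:cone}
\lambda^{a-1}\le\frac{\phi(\lambda x)}{\phi(x)}\le\lambda^{b-1},\qquad x>0,\quad\lambda\ge1.
\end{equation}
This set contains $x^\alpha$. It is preserved by dilations, by positive linear combinations and integrals, and by the shifts $\Phi\mapsto\Phi(\cdot+r)-\Phi(r)$, $r\ge0$. The last property holds because $1\le(\lambda x+r)/(x+r)\le\lambda$.

Let $\ell=\ell(\Phi)$ solve $\Phi(\ell)=1$. Integration of \eqref{eq:cone} gives
\begin{equation}\label{eq:shape}
a\Phi(x)\le x\phi(x)\le b\Phi(x),\qquad\min(\xi^a,\xi^b)\le\Phi(\ell\xi)\le\max(\xi^a,\xi^b).
\end{equation}
By \eqref{eq:cone}, $\log\phi$ is uniformly Lipschitz in $\log x$. The Arzel\`a--Ascoli theorem and \eqref{eq:shape} show that $\{\Phi\in\CC:\ell(\Phi)=1\}$ is compact under locally uniform convergence on $[0,\infty)$.

We call a density proportional to $e^{-\Phi}$, $\Phi\in\CC$, a \emph{model density}, and the solution starting from it a \emph{model solution}. By \eqref{eq:shape}, the median and upper quartile of a model density lie between $\ell/C$ and $C\ell$.

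Suppose $f_0$ is proportional to $e^{-\Phi_0}$ with $\Phi_0\in\CC$. For $t<T$, equations \eqref{eq:sol} and \eqref{eq:ds} give $f(x,t)=f(0,t)e^{-\Phi(x,t)}$, where
\begin{gather}
\Phi(x,t)=\Phi_0(x+t)-\Phi_0(t)+\int_0^t\big[(x+t-u)^\alpha-(t-u)^\alpha\big]\sigma(u)\,du,\label{eq:Phi}\\
\sigma(t)=s'(t)=\Big(\int_0^\infty x^\alpha e^{-\Phi(x,t)}\,dx\Big)^{-1}.\label{eq:sigma}
\end{gather}
Thus $\Phi(\cdot,t)\in\CC$, and $\sigma$ is continuous. We apply \eqref{eq:T} to the density $f(\cdot,t)/M(t)$ and obtain the scale-invariant bound
\begin{equation}\label{eq:typeI}
C^{-1}(T-t)\le\ell(\Phi(\cdot,t))\le C(T-t).
\end{equation}

For $\alpha>1$ we also need a bound with an explicit constant. Let $\langle\cdot\rangle$ denote the average with respect to $\sigma x^\alpha e^{-\Phi}\,dx$. This is the law of the size of the particle selected at time $t$.

\begin{lemma}\label{lem:mean}
If $\alpha>1$, every model solution satisfies $\langle x\rangle\ge T-t$ for $0<t<T$.
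\end{lemma}

\begin{proof}
{\em 1.\/} Write $\phi=\partial_x\Phi$. By \eqref{eq:cone}, both $\phi$ and $x^{\alpha-1}/\phi$ are nondecreasing in $x$. By \eqref{eq:Phi}, $\partial_t\Phi=\phi-\phi(0+,t)+\sigma x^\alpha$. The bounds \eqref{eq:shape} justify differentiation under the integral, so
\[
\frac d{dt}\langle x\rangle=-\Cov(x,\phi)-\sigma\Cov(x,x^\alpha)\le-\sigma\Cov(x,x^\alpha).
\]
Integration by parts gives $\langle x\phi\rangle=\alpha+1$ and $\langle x^2\phi\rangle=(\alpha+2)\langle x\rangle$. The nondecreasing functions $x$ and $x^{\alpha-1}/\phi$ are positively correlated under the law reweighted by $x\phi$. That is, $(\alpha+1)\langle x^{\alpha+1}\rangle\ge(\alpha+2)\langle x\rangle\langle x^\alpha\rangle$. Therefore
\begin{equation}\label{eq:dmean}
\frac d{dt}\langle x\rangle\le-\frac{\sigma\langle x\rangle\langle x^\alpha\rangle}{\alpha+1}.
\end{equation}

\step{2} Choose $\lambda$ so that $\sigma x^\alpha e^{-(x/\lambda)^\alpha}$ is a density. This means that $\sigma\lambda^{\alpha+1}\Gamma(1+1/\alpha)=\alpha$. By \eqref{eq:shape}, $\Phi/x^\alpha$ is nonincreasing. So $e^{-\Phi}-e^{-(x/\lambda)^\alpha}$ changes sign at most once, from negative to positive. Hence $\sigma x^\alpha e^{-\Phi}$ stochastically dominates the comparison density, and
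\[
\langle x\rangle\ge\lambda\,\frac{\Gamma(1+2/\alpha)}{\Gamma(1+1/\alpha)},\qquad\langle x^\alpha\rangle\ge\lambda^\alpha\,\frac{\alpha+1}\alpha .
\]
The right side of \eqref{eq:dmean} is thus at most $-\Gamma(1+2/\alpha)/\Gamma(1+1/\alpha)^2$, which is at most $-1$ by the log-convexity of $\Gamma$. Since $\langle x\rangle$ stays positive until time $T$, the lemma follows.
\end{proof}

\subsection{Similarity variables and the exponent $\gamma$}

Rescale a model solution so that $T=1$, and set
\[
\theta=-\log(1-t),\qquad c(\theta)=(1-t)^{1+\alpha}\sigma(t),\qquad U(\xi,\theta)=\Phi((1-t)\xi,t).
\]
We introduce the positive kernel
\[
K(\xi,r)=(1-z+\xi z)^\alpha-(1-z)^\alpha,\qquad z=e^{-r}.
\]
The substitution $1-u=(1-t)e^r$ turns \eqref{eq:Phi} and \eqref{eq:sigma} into
\begin{gather}
U(\xi,\theta)=\Phi_0(t+(1-t)\xi)-\Phi_0(t)+\int_0^\theta K(\xi,r)\,c(\theta-r)\,dr,\label{eq:U}\\
c(\theta)\int_0^\infty\xi^\alpha e^{-U(\xi,\theta)}\,d\xi=1.\label{eq:c}
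\end{gather}
By \eqref{eq:shape} and \eqref{eq:typeI}, there are constants $c_\pm$ depending only on $\alpha$ such that
\begin{equation}\label{eq:bounds}
C^{-1}\xi^a-1\le U(\xi,\theta)\le C(1+\xi^b),\qquad0<c_-\le c(\theta)\le c_+ .
\end{equation}
From now on $\langle\cdot\rangle_\theta$ is the average with respect to $c(\theta)\xi^\alpha e^{-U(\xi,\theta)}\,d\xi$. Lemma~\ref{lem:mean} becomes
\begin{equation}\label{eq:mean}
\langle\xi\rangle_\theta\ge1\quad\text{if }\alpha>1.
\end{equation}

The function $\Psi$ in \eqref{eq:Psi} is the total mass of the kernel. Indeed, $K(0,r)=0$ and
\begin{equation}\label{eq:Psiprime}
\int_0^\infty\partial_\xi K(\xi,r)\,dr=\alpha\int_0^1(1-z+\xi z)^{\alpha-1}\,dz=\Psi'(\xi),
\end{equation}
so $\Psi=\int_0^\infty K(\cdot,r)\,dr$. In particular $\Psi\in\CC$.

\begin{lemma}\label{lem:gamma}
The function $J(c)=c\int_0^\infty\xi^\alpha e^{-c\Psi}\,d\xi$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. If $c_*$ is the root of $J(c)=1$, then $\gamma=1+c_*$ is the unique $\gamma>1$ for which \eqref{eq:pstar} is a density. It is strictly decreasing in $\alpha$, and tends to $\infty$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.
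\end{lemma}

\begin{proof}
Let $h=\xi^\alpha/\Psi'$. By \eqref{eq:Psiprime},
\[
\frac1{h(\xi)}=\alpha\int_0^1\Big(\frac{1-z}\xi+z\Big)^\alpha\frac{dz}{1-z+\xi z},
\]
so $h$ is strictly increasing. Also $h(0)=0$ and $h(\xi)\sim\xi$ at infinity. The first claim follows from $J(c)=\int_0^\infty h(\Psi^{-1}(v/c))e^{-v}\,dv$.

Since $\xi^\alpha-1=(\xi-1)\Psi'$, integration by parts gives
\[
J(c)=(1+c)\int_0^\infty e^{-c\Psi}\,d\xi-1.
\]
This identifies $\gamma$. For each $u>0$, the integrand in \eqref{eq:Psi} increases strictly with $\alpha$, so $J(c)$ and $c_*$ decrease strictly. As $\alpha\to0$ we have $\Psi\to0$, and $J(c)\to\infty$ for each $c$. As $\alpha\to\infty$, $\Psi$ increases to $\xi$ on $[0,1]$ and to $\infty$ elsewhere. Then $J(c)\to(1+c)(1-e^{-c})/c-1<1$ for each $c$. The two limits follow.
\end{proof}

\begin{remark}\label{rem:jump}
Let $c>c_*$, so that $J(c)<1$. Let $\chi=1$ on $[0,1]$ and $\chi=A$ on $(1,\infty)$, where $A>1$ is chosen so that $c\int_0^\infty\xi^\alpha\chi e^{-c\Psi}\,d\xi=1$. Then a constant multiple of
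\[
(1-t)^c\chi(\xi)e^{-c\Psi(\xi)},\qquad\xi=\frac x{1-t},
\]
is a solution with $T=1$ and $M(t)=(1-t)^{1+c}$. Thus a single jump of $f_0$ at $x=T$ can produce any exponent larger than $\gamma$.
\end{remark}

\subsection{Bounded entire solutions are constant}

When $\theta\to\infty$, the initial data drop out of \eqref{eq:U}. This leaves
\begin{equation}\label{eq:entire}
U(\xi,\theta)=\int_0^\infty K(\xi,r)\,c(\theta-r)\,dr .
\end{equation}

\begin{theorem}\label{thm:liou}
Let $c:\R\to[c_-,c_+]$ be measurable, and define $U$ by \eqref{eq:entire}. If \eqref{eq:c} and \eqref{eq:mean} hold for every $\theta\in\R$, then $c\equiv c_*$.
\end{theorem}

\begin{proof}
{\em 1.\/} Let $\Omega$ be the set of all such $c$. It is invariant under translations. We claim that it is sequentially compact under pointwise convergence. Any sequence in $\Omega$ has a subsequence $c_k$ that converges weak-$*$ in $L^\infty(\R)$. Since $K(\xi,\cdot)\in L^1$, the functions $U_k$ converge pointwise. As $U_k\ge c_-\Psi$, dominated convergence in \eqref{eq:c} shows that $c_k$ converges at every point. The pointwise and weak-$*$ limits agree a.e., and \eqref{eq:mean} passes to the limit. So the limit lies in $\Omega$.

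\step{2} Let $c\in\Omega$. The convolution $U(\xi,\cdot)$ is continuous, so $c$ is continuous by \eqref{eq:c}. The function $K(\xi,\cdot)$ vanishes at infinity. It is a difference of two monotone functions, and $\int_0^\infty|\partial_rK|\,dr\le2+\xi^\alpha$. Therefore
\[
\partial_\theta U(\xi,\theta)=\int_0^\infty(-\partial_rK)(\xi,r)\,\big(c(\theta)-c(\theta-r)\big)\,dr .
\]
We differentiate \eqref{eq:c} and use Fubini's theorem to find
\begin{equation}\label{eq:delay}
\frac{c'(\theta)}{c(\theta)}=\int_0^\infty\omega(\theta,r)\,\big(c(\theta)-c(\theta-r)\big)\,dr,\qquad\omega(\theta,r)=\langle-\partial_rK(\cdot,r)\rangle_\theta .
\end{equation}

\step{3} We claim that $\omega(\theta,r)>0$ for $r>0$. With $z=e^{-r}$,
\[
-\partial_rK=\alpha z\Big[(\xi-1)(1-z+\xi z)^{\alpha-1}+(1-z)^{\alpha-1}\Big].
\]
If $\alpha\le1$, the bracket is at least $\xi(1-z+\xi z)^{\alpha-1}>0$. If $\alpha>1$, the bracket can be negative. However, its first term is at least $\xi-1$, on either side of $\xi=1$. So \eqref{eq:mean} gives $\omega\ge\alpha z(1-z)^{\alpha-1}>0$.

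\step{4} By step 1, some $\bar c\in\Omega$ maximizes $c(0)$ over $\Omega$. By translation invariance, $\bar c(0)$ bounds every value of every element of $\Omega$. In particular, $\bar c$ has a global maximum at $0$. At $\theta=0$ the left side of \eqref{eq:delay} vanishes and the integrand is nonnegative. Step 3 then shows that $\bar c$ is constant on $(-\infty,0]$. Hence $U(\cdot,0)=\bar c(0)\Psi$, and \eqref{eq:c} reads $J(\bar c(0))=1$. Thus $\bar c(0)=c_*$. The same argument applies to the minimum.
\end{proof}

\begin{corollary}\label{cor:attr}
For each $\veps>0$ there is $\delta\in(0,1)$ such that every model solution satisfies $\|p(\cdot,t)-p_*\|_1\le\veps$ whenever $0<M(t)\le\delta$.
\end{corollary}

\begin{proof}
We have $p=e^{-U}/\int_0^\infty e^{-U}\,d\xi$. Since $M'=-2f(0,t)$, the bounds \eqref{eq:bounds} give $-d\log M/d\theta=2p(0,t)\le C$.

Consider any sequence of model solutions with $T=1$, and times $\theta_k$ at which their total numbers tend to zero. Then $\theta_k\to\infty$. By \eqref{eq:shape} and \eqref{eq:typeI}, the derivatives $\Phi_0'$ are uniformly bounded on $[1/2,2]$. So for fixed $\xi$ and $\theta$, the contribution of $\Phi_0$ to \eqref{eq:U} at time $\theta_k+\theta$ tends to zero.

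Extend the functions $c_k$ by $c_-$ to negative times. We repeat step 1 of the last proof for $c_k(\theta_k+\cdot)$, using \eqref{eq:bounds} for domination. Every subsequence has a further subsequence that converges to an element of $\Omega$, that is, to $c_*$. Hence $U_k(\cdot,\theta_k)\to c_*\Psi$ pointwise, and the profiles converge to $p_*$ in $L^1$.
\end{proof}

\section{Convergence to the self-similar profile}\label{sec:univ}

\subsection{Localization near the extinction time}

When the clock is large, the survivors come from a short interval of labels, on which $f_0$ is nearly constant. This holds for any clock, including that of the particle system.

\begin{lemma}\label{lem:loc}
Let $f_0$ be continuous and positive at $T$. Let $t_k\to T$, and let $s_k$ be clocks with $s_k(t_k)$ finite and tending to infinity. Then there are $\ell_k\to0$ with the following property. The densities $g_k(\xi)$ proportional to $G_{f_0,s_k}(t_k+\ell_k\xi,t_k)$ have a subsequence that converges to a model density, in $L^1$ and locally uniformly on $[0,\infty)$.
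\end{lemma}

\begin{proof}
The functions
\[
\Phi_k(x)=\int_{(0,t_k]}\big[(x+t_k-u)^\alpha-(t_k-u)^\alpha\big]\,ds_k(u)
\]
belong to $\CC$. For fixed $x>0$, the integrand has a positive lower bound independent of $k$. So $\Phi_k(x)\to\infty$, and $\ell_k=\ell(\Phi_k)\to0$. Along a subsequence, $\Phi_k(\ell_k\,\cdot)$ converges locally uniformly to some $\Phi\in\CC$.

The density $g_k$ is proportional to $f_0(t_k+\ell_k\xi)e^{-\Phi_k(\ell_k\xi)}$, which converges locally uniformly to $f_0(T)e^{-\Phi(\xi)}$. Choose $\eta>0$ so that $f_0$ is bounded on $[T-2\eta,T+2\eta]$. On $\{\xi\le\eta/\ell_k\}$, the convergence is dominated, by \eqref{eq:shape}. The integral over the complement is at most $\ell_k^{-1}\exp(-(\eta/\ell_k)^a)$ for large $k$, and this tends to zero.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $f_0$ be continuous and positive at $T=T(f_0)$, and let densities $g_k$ converge to $f_0$ in $L^1$. Then $T(g_k)\to T$. If $n_k\to\infty$, the extinction time of $n_k$ particles sampled independently from $g_k$ converges to $T$ in probability.
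\end{lemma}

\begin{proof}
Let $q(t)=Q(f(\cdot,t)/M(t))$. Since $s(T-)=\infty$, Lemma~\ref{lem:loc} with $s_k=s$ shows that $q(t)\to0$ as $t\uparrow T$.

Fix $t<T$. By Theorem~\ref{thm:wp}(b), for large $k$ the solution with data $g_k$ is nonzero at time $t$ and has upper quartile at most $2q(t)$. So $t<T(g_k)\le t+Cq(t)$ by \eqref{eq:T}.

By Theorem~\ref{thm:lln}, the particle system has the same two properties at time $t$ with probability tending to one. The Markov property and \eqref{eq:ext} give
\[
\limsup_{k\to\infty}\prob\big(\tau_{n_k}\notin(t,t+\veps)\big)\le C\big(q(t)/\veps\big)^\alpha .
\]
Now let $t\uparrow T$.
\end{proof}

Model densities are continuous and positive everywhere, so Lemma~\ref{lem:cont} applies to them. For a model solution, $M$ is strictly decreasing on $[0,T]$, because $f(0,t)>0$ for $t<T$.

\subsection{Proof of Theorem~\ref{thm:ss}}

{\em 1.\/} Fix $\veps>0$ and take $\delta$ from Corollary~\ref{cor:attr}. Given $t_k'\uparrow T$, choose $t_k<t_k'$ for large $k$ so that $M(t_k')=\delta M(t_k)$. Then $t_k\to T$. Lemma~\ref{lem:loc} with $s_k=s$ gives densities $g_k$ that converge along a subsequence to a model density $g$.

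The solution with data $g_k$ is the original solution, restarted at $t_k$ and rescaled. Its total number equals $\delta$ at time $u_k=(t_k'-t_k)/\ell_k$, and its rescaled profile at that time is $p(\cdot,t_k')$. By Theorem~\ref{thm:wp}(b), $u_k$ converges to the unique time $u$ at which the solution with data $g$ has total number $\delta$. By Lemma~\ref{lem:cont}, $T(g_k)-u_k\to T(g)-u>0$.

Therefore $p(\cdot,t_k')$ converges in $L^1$ to the rescaled profile of this model solution at time $u$, which is within $\veps$ of $p_*$. Since the sequence and $\veps$ are arbitrary, $p(\cdot,t)\to p_*$ in $L^1$.

\step{2} Apply Lemma~\ref{lem:loc} to an arbitrary sequence $t_k\uparrow T$. Then
\[
p(\xi,t_k)=T(g_k)\,g_k\big(T(g_k)\xi\big).
\]
By Lemmas~\ref{lem:loc} and~\ref{lem:cont}, a subsequence converges locally uniformly to a continuous function. By step 1, this function is $p_*$. Thus the convergence is locally uniform, and in particular $2p(0,t)\to\gamma$.

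The function $M$ is absolutely continuous, and $-(T-t)M'(t)/M(t)=2p(0,t)$ almost everywhere. Integration gives \eqref{eq:rv} and the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

{\em 1.\/} Lemma~\ref{lem:cont} gives $\tau_n\to T$. Fix $\veps>0$, take $\delta$ from Corollary~\ref{cor:attr}, and set
\[
m'=2\Big\lceil\frac m{2\delta}\Big\rceil,\qquad t_n=\tau_{n,m'} .
\]
Then $m'/n\to0$ and $m/m'\to\delta$. We use the construction of Section~\ref{sec:thr}. For $t<T$, Theorem~\ref{thm:lln} gives $\prob(t<t_n\le\tau_n)\to1$. Also $s_n(t)\to s(t)$ in probability, by Lemma~\ref{lem:stab}, \eqref{eq:defect} and \eqref{eq:disc}. Hence, in probability,
\begin{equation}\label{eq:late}
t_n\to T,\qquad s_n(t_n)\to\infty .
\end{equation}

\step{2} We claim that, given $t_n$ and the restriction of $s_n$ to $[0,t_n]$, the labels of the $m'$ survivors are independent, with density proportional to $G_{f_0,s_n}(y,t_n)\one_{y>t_n}$.

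Fix a set $I$ of $m'$ indices, and run the construction with only the particles outside $I$. It ends at a time $t^I$ with a clock $s^I$, and these are independent of $(Y_i,E_i)_{i\in I}$. Almost surely, $I$ is the set of survivors in the full system if and only if
\[
Y_i>t^I\quad\text{and}\quad E_i>H_{s^I}(Y_i,t^I)\qquad\text{for every }i\in I.
\]
In that case $t_n=t^I$, and $s_n=s^I$ on $[0,t^I]$. The displayed condition constrains each pair $(Y_i,E_i)$ separately, which proves the claim. The residual thresholds are again independent exponentials, so the survivors evolve as a new copy of the particle system.

\step{3} We show that the conditional probability that the left side of \eqref{eq:last} exceeds $2\veps$ tends to zero along every deterministic sequence $(t_n,s_n)$ satisfying \eqref{eq:late}. By step 1 and bounded convergence, this implies the theorem.

By Lemma~\ref{lem:loc}, every subsequence has a further subsequence along which $g_n$ converges to a model density $g$. Restart the system at $t_n$, and divide sizes and times by $\ell_n$. This does not change the quantity in \eqref{eq:last}. By step 2, the new system consists of $m'$ particles sampled independently from $g_n$.

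By Theorem~\ref{thm:lln}, its empirical distribution function converges in probability, uniformly in size and time, to that of the model solution with data $g$. So the time at which $m$ particles remain converges to the time $u$ at which this solution has total number $\delta$. By Lemma~\ref{lem:cont}, the extinction time converges to $T(g)>u$. The empirical distribution function in \eqref{eq:last} therefore converges uniformly, in probability, to that of the rescaled profile of the model solution at time $u$. By Corollary~\ref{cor:attr}, this profile is within $\veps$ of $p_*$ in $L^1$. \qed

\end{document}
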